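# Near-Optimal Sample Complexity for Column Subset Selection with Selectively Sampled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of a matrix must be observed in order to select a few columns that reconstruct it almost as well as its best rank-$k$ approximation. The only assumption is that the top-$k$ column space has coherence at most $\mu_0$. For a matrix with $n$ columns and at most $n$ rows, we show that the sample complexity of relative error $1+\epsilon$ is, up to logarithmic factors,
$$nk\left(\mu_0+\frac{\sqrt{\mu_0}}{\epsilon}\right).$$
Our algorithm selects $O(k/\epsilon)$ columns and also outputs the reconstruction coefficients. Under the same assumption, Wang and Singh obtained a selection error within a factor $3(1+\epsilon)$ from $O(k^2/\epsilon^2)$ columns and $O(n\mu_0k^2/\epsilon^2)$ entries. Our lower bound applies to every adaptive algorithm. We also prove that passive sampling needs $\Omega(nk\mu_0/\epsilon)$ entries, so the square root can only be attained by using feedback.

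## 1. Introduction

Let $M\in\mathbb R^{n_1\times n_2}$, with $n_1\le n_2=n$, and let $M_k$ be its best rank-$k$ approximation. Column subset selection asks for a matrix $C$, made of $s$ columns of $M$, whose *selection error* $\|M-CC^\dagger M\|_F$ is comparable to $\|M-M_k\|_F$. When $M$ is only partly observed, it is a stronger requirement to also output coefficients $X$ with small *reconstruction error*:
$$\|M-CX\|_F^2\le(1+\epsilon)\|M-M_k\|_F^2. \tag{1}$$
With access to all of $M$, the right number of columns is $\Theta(k/\epsilon)$ (Guruswami and Sinop, 2012; Boutsidis et al., 2014).

Wang and Singh (2018) studied the setting in which the algorithm chooses which entries to observe and only the column space is incoherent. Their result for general matrices (Theorem 3) bounds the selection error by $3(1+\epsilon)\|M-M_k\|_F$. They reach (1) when $M$ is a low-rank matrix plus Gaussian noise (Theorem 2). Oswal et al. (2017) reach (1) for general matrices, with a much larger number of columns.

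Three obstacles stand between these results and the optimal sample complexity.

- **Uniform rows are too expensive.** Both results for general matrices choose their columns by looking at uniformly sampled rows. We show that every such method needs $\Omega(nk\mu_0/\epsilon)$ entries to achieve relative error $1+\epsilon$.
- **Residual norms cannot be estimated.** Without a noise model, a residual column may be concentrated on a few entries. The usual analysis of iterative norm sampling then fails.
- **There is no spectral gap.** A coherent direction may have singular value just below $\sigma_k(M)$. It can then affect the optimal error while being almost orthogonal to everything observed so far.

The last obstacle determines the answer. Such a direction can be detected through its overlap with the true column space, or through its overlap with the current estimate. Its effect on the error is governed by the *product* of the two overlaps. Balancing the two ways of detecting it leads to $\sqrt{\mu_0}/\epsilon$.

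### 1.1 Assumptions

Write $M=U\Sigma V^\top+R$, where $U\Sigma V^\top=M_k$ is a truncated SVD. We assume only that
$$\mu(U):=\frac{n_1}{k}\max_i\|U^\top e_i\|^2\le\mu_0. \tag{2}$$
In case of ties, one choice of $U$ satisfying (2) suffices. This is the hypothesis of Theorem 3 of Wang and Singh. The algorithm is given $k$, $\epsilon$ and $\mu_0\ge1$.

### 1.2 Our contributions

1. **Upper bound.** We achieve (1) with $O(k/\epsilon)$ columns and $\widetilde O(nk(\mu_0+\sqrt{\mu_0}/\epsilon))$ observations. The logarithmic factors do not involve $n$ (Theorem 1).
2. **Lower bound for active sampling.** Every algorithm needs $\Omega(nk(\mu_0+\sqrt{\mu_0}/\epsilon))$ observations. This holds even for selection error, and even if $n/8$ columns may be selected (Theorem 2).
3. **Lower bound for passive sampling.** Without feedback, $\Omega(nk\mu_0/\epsilon)$ observations are needed (Theorem 2).

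### 1.3 Notations

We put $\tau=\|R\|_F^2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_*$ the nuclear norm, and $\|A\|_{(k)}=(\sum_{i\le k}\sigma_i(A)^2)^{1/2}$. All projectors are orthogonal.

A *line* is a row or a column of $M$, so observing a line costs at most $n$ entries. A *block* is a matrix with orthonormal columns, and $\operatorname{orth}(A)$ is a block spanning the range of $A$. A block is *left* if it lies in the codomain $\mathbb R^{n_1}$ of $M$, and *right* if it lies in the domain $\mathbb R^{n_2}$. The letter $h$ always ranges over $\{2^i:i\in\mathbb Z\}$.

### 1.4 Outline of the paper

Section 2 collects the tools, and Section 3 gives the algorithm and its guarantee. Section 4 proves the guarantee from several lemmas. Section 5 reviews related work, and Section 6 contains the lower bounds and further remarks. The appendices contain all deferred proofs.

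## 2. Preliminaries

### 2.1 Counting singular values

For $t>0$, let $\mathsf N(A;t)$ be the number of singular values of $A$ that are at least $t$. It is the largest dimension of a subspace on which $\|Ax\|\ge t\|x\|$. There is also a subspace of codimension $\mathsf N(A;t)$ on which $\|Ax\|\le t\|x\|$. Summing geometric series gives, for $c>0$,
$$\mathsf N(A;t)\le\frac{\|A\|_F^2}{t^2},\qquad \frac{\|A\|_F^2}{4c^2}\le\sum_hh^2\,\mathsf N(A;ch)\le\frac{4\|A\|_F^2}{3c^2}. \tag{3}$$

### 2.2 Matrix sampling schemes

*Leverage score sampling.* Given a block $Y$ with $d$ columns and $\kappa\ge1$, keep each coordinate $i$ independently with probability $p_i=\min\{1,\kappa\|Y^\top e_i\|^2\}$. Let $D=\mathrm{Samp}(Y,\kappa)$ be diagonal, with entry $1/p_i$ on kept coordinates and zero elsewhere. At most $\kappa d$ coordinates are kept in expectation. The variance calculation for sampled matrix products (Drineas et al., 2006) gives, for every fixed $A$,
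$$\mathbb E\|A(D-I)Y\|_F^2=\sum_{i:\,p_i>0}(p_i^{-1}-1)\|Ae_i\|^2\|Y^\top e_i\|^2\le\frac{\|A\|_F^2}{\kappa}. \tag{4}$$
The bound remains true if the $p_i$ are increased. Let $\mathrm{Unif}(\kappa)$ be the same construction on rows with all $p_i=\min\{1,\kappa\mu_0k/n_1\}$. By (2), it satisfies (4) for the unknown block $Y=U$.

*Active regression.* We use the following theorem of Chen and Price (2019, Theorem 1.1). Given a $d$-dimensional subspace and $\rho\in(0,1)$, an efficient randomized procedure chooses $O(d/\rho)$ weighted coordinates. For every fixed response vector, the weighted least-squares fit has expected squared distance from the exact fit at most $\rho$ times the optimal squared residual.

Apply this row by row to a subspace of $\mathbb R^{n_2}$ with projector $P$. We obtain a random matrix $L=\mathrm{Reg}(P,\rho)$ with $O(d/\rho)$ nonzero rows such that $L=LP$ and, for every fixed $A$,
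$$\mathbb E\|A(L-P)\|_F^2\le\rho\|A(I-P)\|_F^2. \tag{5}$$
Taking $A=P$ shows that $PL=P$ almost surely. The product $ML$ has the form $CX$, where $C$ consists of $O(d/\rho)$ columns of $M$.

*Products with a residual.* Together, the two schemes let us multiply approximately by a residual that we cannot form.

**Lemma 1.** *Let $E=M(I-P)$ for a known projector $P$, and let $F\in\{E,E^\top\}$. Let $Y$ be a known block with $d$ columns in the domain of $F$, with $PY=0$ if $F=E$. For $\kappa\ge1$, an expected $O(\kappa d+\operatorname{rank}P)$ lines suffice to compute $F(Y+\Xi)$, where the random matrix $\Xi$ satisfies*
$$\mathbb E\|A\Xi\|_F^2\le2\|A\|_F^2/\kappa\quad\text{for every fixed }A.$$

## 3. Column subset selection via sampled power iterations

Table 1 compares the guarantees. Its ratios refer to squared error, and the success probability is constant.

| | Error type | Ratio | Columns | Observed entries |
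|---|---|---|---|---|
| Wang–Singh, Thm. 2 (Gaussian noise) | reconstruction | $1+\epsilon$ | $O(k^2\log k+k/\epsilon)$ | $\widetilde O(n\mu_0(k^2/\epsilon+k/\epsilon^2))$ |
| Wang–Singh, Thm. 3 | selection | $9+\epsilon$ | $O(k^2/\epsilon^2)$ | $O(n\mu_0k^2/\epsilon^2)$ |
| Oswal et al., Thm. 2 (single columns) | reconstruction | $1+\epsilon$ | $O(\mu_0^2k^4/\epsilon^6)$ | $O(n\mu_0^2k^4/\epsilon^6)$ |
| **Theorem 1** | reconstruction | $1+\epsilon$ | $O(k/\epsilon)$ | $\widetilde O(nk(\mu_0+\sqrt{\mu_0}/\epsilon))$ |
| **Theorem 2**, active | selection | $1+\epsilon$ | $\le n/8$ | $\Omega(nk(\mu_0+\sqrt{\mu_0}/\epsilon))$ |
| **Theorem 2**, passive | selection | $1+\epsilon$ | $\le n/8$ | $\Omega(nk\mu_0/\epsilon)$ |

*Table 1: Guarantees under one-sided incoherence.*

The algorithm maintains a subspace $\mathcal Z\subseteq\mathbb R^{n_2}$ with projector $P$ and residual $E=M(I-P)$. The integers $K,\ell,J_0$ and the number $c_1>0$ are absolute constants, fixed in Section 4. Every sampling step uses fresh randomness.

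### 3.1 Enlarging the subspace

The basic routine takes a block that may overlap only weakly with the large singular directions of $E$, and amplifies that overlap.

> **Algorithm 1: $\mathrm{Power}(Y,\theta,\eta)$, for $0<\theta\le1$**
>
> 1. Put $Y_0=Y$. Let $F_t=E^\top$ when $Y_t$ is a left block, and $F_t=E$ when it is a right block.
> 2. Let $T$ be the least integer for which $2^T\theta>1$ and $Y_T$ will be a right block.
> 3. For $t=0,\dots,T-1$, compute $Y_{t+1}=\operatorname{orth}(F_t(Y_t+\Xi_t))$ by Lemma 1, with
> $$\kappa_t=K\left(2^{-t}\theta^{-2}+T^2/\eta\right).$$
> 4. Output $Y_T$.

One *round* calls this routine twice. For an accuracy parameter $\eta\le1/2$, define
$$\alpha^2=\max\Big\{1,\frac1{\eta\sqrt{\mu_0}}\Big\},\qquad\beta=\frac1{\eta\alpha}.$$
These numbers satisfy
$$\alpha\beta=\frac1\eta,\qquad\alpha^2\le\frac1\eta\le\beta^2\le\min\Big\{\frac{\sqrt{\mu_0}}\eta,\frac1{\eta^2}\Big\},\qquad\mu_0\alpha^2\le\mu_0+\frac{\sqrt{\mu_0}}\eta. \tag{6}$$

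> **Algorithm 2: $\mathrm{Round}(\eta)$**
>
> 1. **Coarse estimate.** Compute $B=M\,\mathrm{Reg}(P,\eta/K)$. Let $Z$ contain its top $k$ right singular vectors, chosen inside $\mathcal Z$.
> 2. **Refined estimate.** Draw $D=\mathrm{Samp}(Z,K\beta^2)$. Compute $\widehat H=BZ+(M-B)DZ$ and $Q=\operatorname{orth}(\widehat H)$.
> 3. **Uniform rows.** Draw $S=\mathrm{Unif}(K\alpha^2)^{1/2}$, and $G\in\mathbb R^{n_1\times Kk}$ with independent $\mathcal N(0,1/(Kk))$ entries. Compute $W=\operatorname{orth}(E^\top SG)$.
> 4. **Amplification.** Compute $\mathrm{Power}(Q,1/\beta,\eta)$ and $\mathrm{Power}(W,\sqrt\eta/K,\eta)$. Then add both spans to $\mathcal Z$.

All right blocks in these two calls lie in the range of $E^\top$. They are therefore orthogonal to $\mathcal Z$, as Lemma 1 requires.

### 3.2 Selecting the columns

Put $r=k+\ell(K+1)k$.

> **Algorithm 3: Column subset selection**
>
> 1. **Initialization.** Draw $S_0=\mathrm{Unif}(8\log(100k))^{1/2}$. Let $\mathcal Z$ be spanned by the top $k$ right singular vectors of $S_0M$.
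> 2. **Refinement.** For $j=1,\dots,J$, where $J=\lceil\log_2(1/\epsilon)\rceil+J_0$, run $\mathrm{Round}(2^{-j})$ a total of $\ell$ times.
> 3. **Compression.** Compute $B=M\,\mathrm{Reg}(P,c_1\epsilon)$. Let $P_*$ project onto its top $\min\{5r,\operatorname{rank}B\}$ right singular vectors.
> 4. **Output.** Draw $L=\mathrm{Reg}(P_*,\epsilon/100)$. Output the nonzero rows $X$ of $L$ and the corresponding columns $C$ of $M$.

**Theorem 1.** *Let $M$ satisfy (2), and let $0<\epsilon\le1/2$. Algorithm 3, stopped if it exceeds a budget of*
$$m=O\!\left(nk\left[\mu_0\log\frac k\epsilon+\frac{\sqrt{\mu_0}+\log^3(1/\epsilon)}{\epsilon}\right]\right)$$
*observed entries, outputs with probability at least $9/10$ a matrix $C$ of $O(k/\epsilon)$ columns of $M$ and a matrix $X$ of rank $O(k)$ such that*
$$\|M-CC^\dagger M\|_F^2\le\|M-CX\|_F^2\le(1+\epsilon)\|M-M_k\|_F^2.$$

The algorithm runs in polynomial time, given exact arithmetic and SVDs. It does not need to know $\tau$ or any singular value of $M$.

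## 4. Proofs

For a subspace $\mathcal Z$ of dimension at least $k$, define
$$f_d(\mathcal Z)=\|MP\|_{(d)}^2,\qquad\Delta(\mathcal Z)=\|M_k\|_F^2-f_k(\mathcal Z)\ge0.$$
Thus $f_d(\mathcal Z)$ is the largest value of $\|MY\|_F^2$ over blocks $Y$ in $\mathcal Z$ with at most $d$ columns. We call $\Delta$ the *deficit*. We also write
$$w=\|E\|_F^2,\qquad\nu=\|U^\top E\|_F.$$

Let $\Pi_h$ project onto the singular vectors of $E$ with singular value at least $h$. We use the same symbol on the left and on the right, so $\Pi_hF=F\Pi_h$ for $F\in\{E,E^\top\}$. For a block $Y$, set
$$\Phi_\theta(Y)=\sum_hh^2\,\mathsf N(\Pi_hY;\theta).$$
This measures the energy of those directions of $E$ whose overlap with $Y$ is at least $\theta$. Throughout, $c_0=1/100$.

### 4.1 Progress in one round

In this subsection and its appendix proofs, constants in $O(\cdot)$ do not depend on $K$.

*STEP 1.* We first bound the deficit deterministically. The product $\zeta\nu$ below is the source of the square root in Theorem 1.

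**Lemma 2.** *Assume $\tau>0$. Let $P_1$ project onto a subspace of $\mathcal Z$. Let $Q$ be a left block, let $\widehat A$ be an $n_1\times n_2$ matrix with range in $\operatorname{span}Q$, and let $\beta\ge1$. Put*
$$\Phi=\Phi_{c_0}(U)+\Phi_{1/\beta}(Q),\qquad\zeta=\max\{\sqrt w/\beta,\ \|MP_1-\widehat A\|_F\},\qquad a=\|M(P-P_1)\|_{(k)}.$$
*Then*
$$\Delta(\mathcal Z)\le9\Phi+7\zeta\nu+3\zeta^2+a^2/6.$$

*STEP 2.* The two quantities that involve the unknown $U$ are controlled by the known block $W$.

**Lemma 3.** *Let $\theta=\sqrt\eta/K$. With probability $1-O(1/K)$, the block $W$ of Algorithm 2 satisfies*
$$\Phi_{c_0}(U)\le2\Phi_\theta(W)+\eta w,\qquad\nu^2\le32\Phi_\theta(W)+16w/\alpha^2.$$

*STEP 3.* Algorithm 1 captures a constant fraction of $\Phi_\theta$, however small $\theta$ is.

**Lemma 4.** *Let $Y$ be a left block, or a right block with $PY=0$. With probability $1-O(1/K)$, the output of $\mathrm{Power}(Y,\theta,\eta)$ satisfies*
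$$\Phi_\theta(Y)\le300\|EY_T\|_F^2+\eta w.$$

Define the *gain* of a round as $g=\|M(P'-P)\|_F^2$, where $P'$ is the new projector. The three steps combine as follows.

**Lemma 5.** *There is an absolute constant $C_1\ge1$, independent of $K$, with the following property. If $\tau>0$ and $f_{2k}(\mathcal Z)\le\|M_k\|_F^2$, then with probability $1-O(1/K)$,*
$$\Delta(\mathcal Z)\le C_1(g+\eta w). \tag{7}$$

*Proof.* Apply Lemma 2 with $P_1=ZZ^\top$ and $\widehat A=\widehat HZ^\top$. Each event used below has probability $1-O(1/K)$.

By (5) and Markov's inequality, $e_0:=\|B-MP\|_F$ satisfies $e_0^2\le\eta w$. Hence $\|M-B\|_F^2\le2w$. Since $\widehat H-MZ=(M-B)(D-I)Z$, inequality (4) gives $\|MP_1-\widehat A\|_F^2\le w/\beta^2$. Thus $\zeta^2=w/\beta^2\le\eta w$.

The triangle inequality and Mirsky's inequality $\|\sigma(B)-\sigma(MP)\|\le e_0$ give
$$a\le\|B(I-P_1)\|_{(k)}+e_0\le\big(f_{2k}(\mathcal Z)-f_k(\mathcal Z)\big)^{1/2}+2e_0\le\sqrt{\Delta(\mathcal Z)}+2e_0.$$
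Therefore $a^2/6\le\Delta(\mathcal Z)/3+\frac43\eta w$.

Each of the two outputs of Algorithm 1 has $\|EY_T\|_F^2\le g$. Lemmas 3 and 4, together with $\eta\le\alpha^{-2}$, give
$$\Phi\le900g+4\eta w,\qquad\nu^2\le9600g+48w/\alpha^2.$$
Since $\alpha\beta=1/\eta$, it follows that
$$\zeta\nu\le98\sqrt{\eta wg}+\frac{7w}{\alpha\beta}\le49g+56\eta w.$$
Substitute these bounds in Lemma 2 and move $\Delta(\mathcal Z)/3$ to the left. ∎

### 4.2 Proof of Theorem 1

Two more lemmas handle initialization and compression.

**Lemma 6.** *With probability at least $0.98$, the initial subspace has $w\le C_0\tau$, where $C_0=801$.*

**Lemma 7.** *Let $B=BP$, and let $P_*$ project onto the top $\min\{5d,\operatorname{rank}B\}$ right singular vectors of $B$. Then*
$$\|MP_*\|_F^2\ge f_d(\mathcal Z)-3\|B-MP\|_F^2.$$

Set $\ell=\lceil16C_1\rceil$. Then choose $K$ so that the failure probability in Lemma 5 is at most $1/(16\ell)$. Condition on the event of Lemma 6. Since $\mathcal Z$ only grows, $w\le C_0\tau$ at all later times.

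**Decay of the deficit.** Call $\mathcal Z$ *complete* if $f_r(\mathcal Z)\ge\|M_k\|_F^2$. Put $\bar\Delta=0$ for complete subspaces and $\bar\Delta=\Delta$ otherwise. This quantity never increases, and
$$f_r(\mathcal Z)\ge\|M_k\|_F^2-\bar\Delta. \tag{8}$$
Let $\mathcal Z_j$ and $\bar\Delta_j$ be the values after the $j$th group of $\ell$ rounds. Since $\dim\mathcal Z_0=k$, we have $\bar\Delta_0\le C_0\tau$. If $\tau=0$, every $\bar\Delta_j$ is zero, so suppose $\tau>0$.

With probability at least $15/16$, inequality (7) holds in every round of group $j$ that starts from an incomplete subspace. Suppose this happens and $\mathcal Z_j$ is incomplete. Then all rounds of the group started from incomplete subspaces.

The group adds at most $r-k$ dimensions. Adjoining them to the best $k$ dimensions of $\mathcal Z_{j-1}$ shows that
$$f_k(\mathcal Z_{j-1})+\sum_{\text{rounds in group }j}g\le f_r(\mathcal Z_j)<\|M_k\|_F^2.$$
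Some round therefore has $g\le\bar\Delta_{j-1}/\ell$. Applying (7) to that round gives
$$\bar\Delta_j\le\bar\Delta_{j-1}/16+C_0C_12^{-j}\tau.$$
This also holds trivially if $\mathcal Z_j$ is complete. On the exceptional event we use $\bar\Delta_j\le\bar\Delta_{j-1}$. Hence
$$\mathbb E\bar\Delta_j\le\tfrac18\mathbb E\bar\Delta_{j-1}+C_0C_12^{-j}\tau,$$
and by induction $\mathbb E\bar\Delta_j\le2C_0C_12^{-j}\tau$. For a large enough $J_0$, we get $\bar\Delta_J\le\epsilon\tau/8$ with probability at least $0.98$.

**Reconstruction error.** For a small enough $c_1$, inequality (5) gives $\|B-MP\|_F^2\le\epsilon\tau/24$ in the compression step, with probability at least $0.98$. Lemma 7 and (8) then yield
$$\|M(I-P_*)\|_F^2\le(1+\epsilon/4)\tau. \tag{9}$$
By (5) again, with probability at least $0.98$,
$$\|M-ML\|_F^2=\|M(I-P_*)\|_F^2+\|M(P_*-L)\|_F^2\le(1+\epsilon/2)(1+\epsilon/4)\tau\le(1+\epsilon)\tau.$$
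Here $ML=CX$, and $\operatorname{rank}P_*\le5r=O(k)$. Thus $s=O(k/\epsilon)$ and $\operatorname{rank}X=O(k)$.

**Sample complexity.** In group $j$ we have $\eta=2^{-j}$, $\dim\mathcal Z=O(kj)$ and $T=O(j)$. A call to Algorithm 1 observes an expected $O(k\theta^{-2}+kT^3/\eta+T\dim\mathcal Z)$ lines. By (6), the expected number of lines in a round is
$$O\big(k\beta^2+k\mu_0\alpha^2+kj^3/\eta\big)=O\big(k\mu_0+k(\sqrt{\mu_0}+j^3)2^j\big).$$
Initialization uses an expected $O(k\mu_0\log(2k))$ lines. The last two steps use $O(kJ/\epsilon)$ lines. Summing over $j$ and multiplying by $n$ gives the stated bound in expectation.

A budget fifty times as large is exceeded with probability at most $0.02$. The five failure probabilities sum to $0.1$. ∎

## 5. Related work on column subset selection with missing data

### 5.1 Sampling under one-sided incoherence

The closest results are those of Wang and Singh (2018) and Oswal et al. (2017), listed in Table 1. Both build on the leverage score sampling of Drineas et al. (2008). Our initialization is the row sampling stage of Wang and Singh's third algorithm.

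Krishnamurthy and Singh (2014) treat exact completion and additive error. Balcan and Zhang (2016) complete exactly low-rank matrices from $O(nk\mu_0\log(k/\delta))$ entries, with failure probability $\delta$. Chiu and Demanet (2013) and Cortinovis and Ying (2024) choose columns from sampled rows, and the latter also alternate between rows and columns. Their bounds are in the spectral norm, with factors that grow with the matrix size.

For positive semidefinite matrices, no incoherence is needed and the complexity is $\widetilde\Theta(nk/\epsilon)$ (Musco and Woodruff, 2017; Bakshi et al., 2020).

### 5.2 Sources of the techniques

Algorithm 1 is a noisy power method in the sense of Hardt and Price (2014); see also Balcan et al. (2016). Random sparsification of iterates appears in Lim and Weare (2017), and sketched power iterations in Chenakkod and Dereziński (2026). Gaussian starting blocks are standard (Halko et al., 2011), as is repeated sampling from a residual (Deshpande and Vempala, 2006).

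The matrix $\Theta$ in Appendix B is the tangent operator of subspace perturbation theory (Davis and Kahan, 1970). Lemma 7 uses the idea of thresholding at a multiple of the target rank (Jain et al., 2014). Hiding one column is a familiar lower bound device, used by Krishnamurthy and Singh and by Wang and Singh.

What we add is the deficit inequality of Lemma 2, the analysis through $\Phi_\theta$, and the nearly tied instances that force the term $\sqrt{\mu_0}/\epsilon$.

## 6. Discussion

### 6.1 Limitations of active and passive sampling

Call an algorithm *passive* if the positions it observes before naming its columns are chosen independently of $M$.

**Theorem 2.** *There is an absolute constant $C_2$ such that the following holds for $k\ge1$, $\mu_0\ge2$ and $0<\epsilon\le1/20$. Suppose a randomized algorithm always observes at most $m$ entries and selects at most $n/8$ columns. Suppose that, for every $M$ satisfying (2),*
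$$\Pr\big[\|M-CC^\dagger M\|_F^2\le(1+\epsilon)\|M-M_k\|_F^2\big]\ge1/2.$$

1. *If $n_1\ge C_2k(\mu_0+\sqrt{\mu_0}/\epsilon)$, then $m=\Omega(nk(\mu_0+\sqrt{\mu_0}/\epsilon))$.*
2. *If the algorithm is passive and $n_1\ge C_2k\mu_0/\epsilon$, then $m=\Omega(nk\mu_0/\epsilon)$.*

Conditions of this order on $n_1$ are necessary, because $M$ has only $n_1n$ entries.

Theorems 1 and 2 agree up to a constant factor when
$$\log^6(1/\epsilon)\lesssim\mu_0\lesssim\big(\epsilon\log(k/\epsilon)\big)^{-2}.$$
In this range, active sampling saves a factor $\Omega(\sqrt{\mu_0})$ over every passive method. Outside it a polylogarithmic gap remains between the two theorems. In particular, we do not know whether the term $\log^3(1/\epsilon)$ can be removed.

### 6.2 Failure probability

Run Algorithm 3 independently $t=O(\log(1/\delta))$ times. The union of the selected columns satisfies the selection bound with probability $1-\delta$.

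One can also keep $s=O(k/\epsilon)$ and the reconstruction bound. Let $\mathcal Z$ be the sum of the ranges of the projectors $P_*$ from these runs. With probability $1-\delta/3$, one of them satisfies (9). Then $f_{5r}(\mathcal Z)\ge\|M_k\|_F^2-\epsilon\tau/4$ and $w\le2\tau$.

Repeat the last two steps of Algorithm 3 on this subspace, with $5r$ in place of $r$. Perform each regression $t$ times, and keep the estimate whose median Frobenius distance to the $t$ estimates is least. If a majority lie within distance $e$ of their target, the retained estimate lies within $3e$. Hoeffding's inequality and a constant rescaling of $\epsilon$ give (1) with probability $1-\delta$. The total cost is $O(tm+nkt^2/\epsilon)$ entries, with $m$ as in Theorem 1.

### 6.3 Low-rank matrices with Gaussian noise

Theorem 1 also covers the model of Wang and Singh's Theorem 2. Let $M$ be a rank-$k$ matrix with column space $\mathcal A$ of coherence $\mu_0$, plus i.i.d. centered Gaussian noise, and let $n_1\ge2k$.

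The law of $M$ is invariant under left rotations that fix $\mathcal A$ pointwise. Hence the projection $\mathcal W$ of $\operatorname{span}U$ onto $\mathcal A^\perp$ is uniformly distributed given its dimension, which is at most $k$. Since $\operatorname{span}U\subseteq\mathcal A\oplus\mathcal W$, the standard bound for random projections gives $\mu(U)\le\mu_0+O(1+k^{-1}\log n_1)$ with high probability. The sample complexity in this model is therefore nearly linear in $k$. Wang and Singh observed such a dependence experimentally for their own method.

## Appendix A. Analysis of the sampling and compression steps

**Proof of Lemma 1.** Draw $D=\mathrm{Samp}(Y,\kappa)$. If $F=E^\top$, compute $(I-P)M^\top DY$ and apply (4) with $\Xi=(D-I)Y$.

If $F=E$, independently draw $L=\mathrm{Reg}(P,1/2)$ and compute $(M-ML)DY$. This uses only the columns chosen by $L$ and $D$. Since $PL=P$, we have $M(I-L)=E(I-L)$. Also $LY=LPY=0$. The computed matrix is therefore $E(Y+\Xi)$, with $\Xi=(I-L)(D-I)Y$. By (4) and (5),
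$$\mathbb E\|A\Xi\|_F^2\le\kappa^{-1}\mathbb E\|A(I-L)\|_F^2\le\tfrac32\kappa^{-1}\|A\|_F^2.\qquad∎$$

**Proof of Lemma 6.** We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $k\times k$ matrices have norm at most $b$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $ke^{-1/(8b)}$.

Unless all rows are kept, this applies to $U^\top S_0^2U$ with $b=1/(8\log(100k))$. In either case, $U^\top S_0^2U\succeq I/2$ with probability at least $0.99$. By Markov's inequality, $\|S_0R\|_F^2\le100\tau$ with probability at least $0.99$.

Optimality of the truncated SVD gives $\|S_0M(I-P)\|_F\le\|S_0R\|_F$. Hence
$$\|M_k(I-P)\|_F^2\le2\|S_0M_k(I-P)\|_F^2\le8\|S_0R\|_F^2\le800\tau.$$
The orthogonal part $R(I-P)$ contributes at most $\tau$. ∎

**Proof of Lemma 7.** Put $A=MP$, $e=\|A-B\|_F$ and $x=\sqrt d\,\sigma_{5d+1}(B)$. Let $\Pi$ project onto the top $d$ left singular vectors of $A$. Then
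$$\|\Pi B(I-P_*)\|_F\le x,\qquad\|(I-\Pi)BP_*\|_F^2\ge\sum_{i=d+1}^{5d}\sigma_i(B)^2\ge4x^2.$$
Since $AP_*=MP_*$,
$$f_d(\mathcal Z)-\|MP_*\|_F^2=\|\Pi A(I-P_*)\|_F^2-\|(I-\Pi)AP_*\|_F^2\le(x+e)^2-(2x-e)_+^2.$$
If $2x\ge e$, the right side is $6xe-3x^2\le3e^2$. Otherwise it is at most $9e^2/4$. ∎

## Appendix B. Analysis of the deficit

**Proof of Lemma 2.** Write $\sigma=\sigma_k(M)$, so that $\sigma\ge\|R\|>0$.

*Splitting the residual.* For each $h$, consider the left and right singular subspaces of $E$ for singular values in $[h,2h)$. Put
$$r_h=\mathsf N(\Pi_hU;c_0)+\mathsf N(\Pi_hQ;1/\beta).$$
The left singular subspace has a subspace of codimension at most $r_h$ on which
$$\|U^\top y\|\le c_0\|y\|,\qquad\|Q^\top y\|\le\|y\|/\beta. \tag{10}$$
Let $H_h$ project onto its preimage under $E$ within the right singular subspace. Let $\Gamma_h$ project onto the orthogonal complement of that preimage within the right singular subspace. Then $\operatorname{rank}\Gamma_h\le r_h$.

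Put $\Gamma=\sum_h\Gamma_h$. Its range is orthogonal to $\mathcal Z$, so $P^+=P+\Gamma$ is a projector. Define
$$\bar E=M(I-P^+)=\sum_hEH_h.$$
Different values of $h$ correspond to orthogonal subspaces on both sides. Consequently
$$\|E\Gamma\|_F^2\le4\Phi,\qquad\|(E\Gamma)^\top\bar E\|_*\le\sum_h\|\Gamma_hE^\top EH_h\|_*\le4\Phi,\qquad\|Q^\top\bar E\|_F\le\zeta. \tag{11}$$

*The enlarged subspace is close to $V$.* If $\bar E\ne0$, let $h_*$ be the largest $h$ with $H_h\ne0$. Then $h_*\le\|EH_{h_*}\|\le\|\bar E\|$. By (10),
$$\|U^\top\bar E\|^2\le c_0^2\sum_h\|EH_h\|^2\le c_0^2\left(\|\bar E\|^2+\tfrac43h_*^2\right)\le4c_0^2\|\bar E\|^2.$$
The final bound is trivial if $\bar E=0$. We also have $\|\bar E\|\le\|U^\top\bar E\|+\|R\|$, and so $\|\bar E\|\le2\sigma$.

Put $V_0=P^+V$ and $V_1=V-V_0$. Since $\Sigma V_1^\top=U^\top\bar E$,
$$\|V_1\|\le4c_0,\qquad\sigma\|V_1\|_F\le\|\Sigma V_1^\top\|_F\le\nu.$$
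In particular, $\Omega=(V_0^\top V_0)^{-1}$ exists and has norm at most $2$. The matrix $\Theta=V_0\Omega V_1^\top$ satisfies
$$\|\Theta\|\le8c_0\le1,\qquad\|\Theta\|_F\le2\nu/\sigma,\qquad\|M\Theta\|_F=\|U\Sigma V_1^\top+R\Theta\|_F\le3\nu. \tag{12}$$

*A trace identity.* Multiply $M^\top MV=V\Sigma^2$ on the left by $\Omega V_0^\top$ and take traces. Using $MV_1=\bar EV_1$, we obtain
$$\|M_k\|_F^2=\|MV_0\Omega^{1/2}\|_F^2+\langle M\Theta,\bar E\rangle.$$
The block $V_0\Omega^{1/2}$ has $k$ columns and lies in the range of $P^+$. Moreover, $MP^+M^\top=MPM^\top+E\Gamma E^\top$. The first term on the right is thus at most $f_k(\mathcal Z)+\|E\Gamma\|_F^2$. Hence
$$\Delta(\mathcal Z)\le4\Phi+\langle M\Theta,\bar E\rangle. \tag{13}$$

*Bounding the inner product.* Let $P_2=P-P_1$. Since $\Theta=P^+\Theta$,
$$M\Theta=E\Gamma\Theta+MP_2\Theta+(MP_1-\widehat A)\Theta+\widehat A\Theta. \tag{14}$$
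We treat the four terms in order.

1. By (11) and (12), $|\langle E\Gamma\Theta,\bar E\rangle|\le\|\Theta\|\,\|(E\Gamma)^\top\bar E\|_*\le4\Phi$.

2. We have $\sigma\|P_2V\|_F\le\|U^\top MP_2\|_F\le a$. Since $P_2\Theta=P_2V\Omega V_1^\top$, this gives $\|P_2\Theta\|_F\le8c_0a/\sigma$. The matrix $\bar E\Theta^\top P_2$ has rank at most $k$, so
$$|\langle MP_2\Theta,\bar E\rangle|=|\langle MP_2,\bar E\Theta^\top P_2\rangle|\le a\|\bar E\Theta^\top P_2\|_F\le16c_0a^2.$$

3. By (12), $|\langle(MP_1-\widehat A)\Theta,\bar E\rangle|\le\zeta\|\bar E\|\,\|\Theta\|_F\le4\zeta\nu$.

4. The range of $\widehat A$ lies in $\operatorname{span}Q$. Solving (14) for $\widehat A\Theta$ to bound its norm gives
$$|\langle\widehat A\Theta,\bar E\rangle|\le\|\widehat A\Theta\|_F\|Q^\top\bar E\|_F\le\zeta\big(3\nu+2\sqrt\Phi+8c_0a+\zeta\big).$$
Here $\|MP_2\Theta\|_F\le a\|\Theta\|$, because $\operatorname{rank}\Theta\le k$.

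Insert these bounds in (13), and use $2\zeta\sqrt\Phi\le\zeta^2+\Phi$ and $8c_0a\zeta\le\zeta^2+16c_0^2a^2$. The result is
$$\Delta(\mathcal Z)\le9\Phi+7\zeta\nu+3\zeta^2+16(c_0+c_0^2)a^2.$$
Finally, $16(c_0+c_0^2)<1/6$. ∎

## Appendix C. Analysis of the sampled power iterations

**Proof of Lemma 3.** Put $Y=E^\top S$ and $\Xi=(S^2-I)U$. Both claims follow from one argument.

Suppose that for every $h$ we have a fixed subspace $\mathcal L_h\subseteq\mathbb R^k$ of dimension $r_h$ and a fixed matrix $A_h$ such that
$$\|\Pi_hE^\top y\|\ge\|A_hy\|\ \text{ for all }y,\qquad\|A_hUx\|\ge c_0h\|x\|\ \text{ for }x\in\mathcal L_h. \tag{15}$$
Let $\Psi=\sum_hh^2r_h$ and $t_h=c_0h/(2\sqrt K)$. We pass from $\mathcal L_h$ to a subspace of $\operatorname{span}W$, losing dimensions in four places.

First, restrict $\mathcal L_h$ so that $\|A_h\Xi x\|\le c_0h\|x\|/2$. This loses at most $d_{h,1}=\mathsf N(A_h\Xi;c_0h/2)$ dimensions.

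Second, restrict further so that $\|SUx\|\le\sqrt K\|x\|$. If the block $O_h$ spans $\mathcal L_h$, this loses at most $d_{h,2}=\mathsf N(SUO_h;\sqrt K)$ dimensions. By (3), $\mathbb Ed_{h,2}\le r_h/K$.

Let $r_h'$ be the remaining dimension. On the remaining subspace,
$$\|\Pi_hY(SUx)\|\ge\|A_h(U+\Xi)x\|\ge c_0h\|x\|/2\ge t_h\|SUx\|.$$
Thus $x\mapsto SUx$ is injective there, and $\mathsf N(\Pi_hY;t_h)\ge r_h'$. Let $V_h$ contain the top $r_h'$ right singular vectors of $\Pi_hY$. It is independent of $G$.

Third, put $d_{h,3}=r_h'-\mathsf N(V_h^\top G;1/2)$. The second moments of a Wishart matrix give
$$\mathbb E_G\,d_{h,3}\le\frac{16}9\,\mathbb E_G\|V_h^\top GG^\top V_h-I\|_F^2=\frac{16}9\cdot\frac{r_h'(r_h'+1)}{Kk}\le\frac{4r_h}K.$$
On a subspace of dimension $r_h'-d_{h,3}$ we then have
$$\|\Pi_hYGz\|\ge t_h\|V_h^\top Gz\|\ge t_h\|z\|/2.$$

Fourth, restrict this subspace so that $\|YGz\|\le t_h\|z\|/(2\theta)$. This loses at most $d_{h,4}=\mathsf N(YG;t_h/(2\theta))$ dimensions. By (3) and $\mathbb E\|YG\|_F^2=w$,
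$$\mathbb E\sum_hh^2d_{h,4}=O(K\theta^2w)=O(\eta w/K).$$

On what remains, $z\mapsto YGz$ is injective and $\|\Pi_hYGz\|\ge\theta\|YGz\|$. Therefore
$$\Phi_\theta(W)\ge\Psi-\Lambda,\qquad\Lambda:=\sum_hh^2\sum_{i=1}^4d_{h,i},$$
where
$$\mathbb E\Lambda\le O(1/K)(\Psi+\eta w)+\mathbb E\sum_hh^2d_{h,1}. \tag{16}$$

*First claim.* Take $r_h=\mathsf N(\Pi_hU;c_0)$, so that $\Psi=\Phi_{c_0}(U)$. Let $\mathcal L_h$ be spanned by the top $r_h$ right singular vectors of $\Pi_hU$. Let $U_h$ contain the corresponding left singular vectors, and set $A_h=hU_h^\top$. The columns of $U_h$ lie in the range of $\Pi_h$, so (15) holds.

By (3) and (4), $\mathbb Ed_{h,1}=O(r_h/K)$. Markov's inequality and (16) give $\Lambda\le(\Psi+\eta w)/2$ with probability $1-O(1/K)$. This proves the first claim.

*Second claim.* Take $r_h=\mathsf N(E^\top U;2h)$, so that $\Psi\ge\nu^2/16$ by (3). Let $\mathcal L_h$ be spanned by the top $r_h$ right singular vectors of $E^\top U$, and set $A_h=\Pi_hE^\top$. Since $\|(I-\Pi_h)E^\top\|\le h$, condition (15) holds.

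Now $d_{h,1}\le\mathsf N(E^\top\Xi;c_0h/2)$. By (3) and (4),
$$\mathbb E\sum_hh^2d_{h,1}=O\big(\mathbb E\|E^\top\Xi\|_F^2\big)=O\big(w/(K\alpha^2)\big).$$
Since $\eta\le\alpha^{-2}$, we have $\Lambda\le(\Psi+w/\alpha^2)/2$ with probability $1-O(1/K)$. Thus $\nu^2/16\le\Psi\le2\Phi_\theta(W)+w/\alpha^2$. ∎

**Proof of Lemma 4.** Fix $h$, and put
$$r_h=\mathsf N(\Pi_hY;\theta),\qquad\theta_t=2^t\theta,\qquad\xi_h=\frac h{16\sqrt T}.$$
We construct subspaces $\mathcal L_t\subseteq\operatorname{span}Y_t$ of dimension at most $r_h$, with $\mathcal L_t$ determined before $\Xi_t$ is drawn. Every unit vector $x\in\mathcal L_t$ will satisfy at least one of
$$\text{(i)}\ \ \|\Pi_hx\|\ge\theta_t,\qquad\qquad\text{(ii)}\ \ \|F_tx\|^2\ge h^2/64-t\xi_h^2.$$
For $t\le T$, condition (ii) implies $\|F_tx\|^2\ge3h^2/256$, and hence $\|F_tx\|\ge h/10$. At time zero, choose $\mathcal L_0$ of dimension $r_h$ on which (i) holds.

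*The induction step.* Let the block $O_t$ span $\Pi_h\mathcal L_t$. Write vectors of $\mathcal L_t$ as $x=Y_tz$. Pass to a subspace on which
$$\|O_t^\top\Xi_tz\|\le\theta_t\|x\|/2,\qquad\|F_t\Xi_tz\|\le\xi_h\|x\|.$$
The number of dimensions lost is at most
$$d_{h,t}=\mathsf N(O_t^\top\Xi_t;\theta_t/2)+\mathsf N(F_t\Xi_t;\xi_h).$$
Define $\mathcal L_{t+1}$ as the image of this subspace under $x\mapsto x'=F_t(x+\Xi_tz)$. Consider a unit vector $x$ in the subspace.

If $x$ satisfies (ii), then $\|F_tx\|>\xi_h$, so $x'\ne0$. The distance from $F_tx$ to the line through $x'$ is at most $\xi_h$. As $F_{t+1}=F_t^\top$,
$$\frac{\|F_{t+1}x'\|^2}{\|x'\|^2}\ge\frac{\langle x',F_tx\rangle^2}{\|x'\|^2}\ge\|F_tx\|^2-\xi_h^2.$$
Thus $x'/\|x'\|$ satisfies (ii) at time $t+1$.

If $x$ does not satisfy (ii), then it satisfies (i), and $\|x'\|\le h/8+\xi_h\le h/4$. Moreover,
$$\|\Pi_hx'\|\ge h\|\Pi_h(x+\Xi_tz)\|\ge h\|O_t^\top(x+\Xi_tz)\|\ge h\theta_t/2.$$
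Thus $x'\ne0$, and $x'/\|x'\|$ satisfies (i) at time $t+1$.

The map is injective, so $\dim\mathcal L_{t+1}\ge\dim\mathcal L_t-d_{h,t}$.

*Summing the losses.* At time $T$, condition (i) is impossible because $\theta_T>1$. Also $F_T=E$. Hence
$$\mathsf N(EY_T;h/10)\ge r_h-\sum_td_{h,t}.$$
With $\Lambda=\sum_{h,t}h^2d_{h,t}$, inequality (3) gives
$$\tfrac{400}3\|EY_T\|_F^2\ge\Phi_\theta(Y)-\Lambda. \tag{17}$$

Condition on the past at time $t$. Lemma 1 and (3) give
$$\mathbb E\,\mathsf N(O_t^\top\Xi_t;\theta_t/2)\le\frac{8r_h}{\kappa_t\theta_t^2}\le\frac{8r_h2^{-t}}K$$
and
$$\mathbb E\sum_hh^2\,\mathsf N(F_t\Xi_t;\xi_h)=O\Big(\frac{Tw}{\kappa_t}\Big)=O\Big(\frac{\eta w}{KT}\Big).$$
Summing over $t$ yields $\mathbb E\Lambda=O(1/K)(\Phi_\theta(Y)+\eta w)$. With probability $1-O(1/K)$ we therefore have $\Lambda\le(\Phi_\theta(Y)+\eta w)/2$. The lemma follows from (17). ∎

## Appendix D. Proof of the lower bounds

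**Proof of Theorem 2.** By the *unit indicator* of a set of rows we mean its indicator vector scaled to norm one.

*A counting argument.* Let $M_0$ vanish outside its first $k$ columns, and let $y_1,\dots,y_q$ have disjoint supports. Suppose that every matrix
$$M_0+y_ie_j^\top\qquad(i\le q,\ j>k)$$
satisfies (2), and that column $j$ must be selected to meet the error bound on it.

Fix the random choices of the algorithm and run it on $M_0$. Its observations meet at most $m$ of the $q(n-k)$ disjoint sets $\operatorname{supp}(y_i)\times\{j\}$. On every other instance, it behaves exactly as on $M_0$. Its output on $M_0$ contains at most a fraction $(n/8)/(n-k)\le1/4$ of the possible indices $j$. Averaging over instances and random choices gives
$$\frac12\le\frac m{q(n-k)}+\frac14,\qquad\text{so}\qquad m\ge\frac{qn}8. \tag{18}$$

*The term $k\mu_0$.* Form disjoint groups of $b=\lceil n_1/(k\mu_0)\rceil$ rows. If $n_1\ge9k\mu_0$, there are at least $0.9k\mu_0-1$ groups. Let the nonzero columns of $M_0$ be the unit indicators of $k-1$ groups. Let the $y_i$ be the unit indicators of the others, so that $q\ge0.4k\mu_0$.

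Each instance has rank $k$ and coherence $n_1/(kb)\le\mu_0$. Its optimal error is zero, so column $j$ must be selected. By (18), $m=\Omega(nk\mu_0)$.

*Nearly tied instances.* Take $\gamma\in[\epsilon,3/4]$ and an integer $b$ with $kb\le n_1$ and $\epsilon\gamma b\ge1$. Let the first $k$ columns $a_1,\dots,a_k$ of $M_0$ be the unit indicators of disjoint groups of $b$ rows.

Divide each group into sets of $\lceil9\epsilon\gamma b\rceil$ rows, discarding any remainder. Each set occupies a fraction $\varphi\in[9\epsilon\gamma,10\epsilon\gamma]$ of its group. The total number of sets is
$$q=k\lfloor1/\varphi\rfloor\ge\frac k{20\epsilon\gamma}.$$
The hidden column is $\rho y$, where $y$ is the unit indicator of one set and $\rho^2=1-\gamma\ge1/4$.

Suppose the set lies in the group of $a_l$. The Gram matrix of $a_l$ and $\rho y$ is
$$\begin{pmatrix}1&\rho\sqrt\varphi\\ \rho\sqrt\varphi&\rho^2\end{pmatrix}.$$
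Its eigenvalues are $1+d$ and $\rho^2-d\in(0,1)$, where $d>0$ solves
$$d(d+\gamma)=\rho^2\varphi\ge\tfrac94\epsilon\gamma>\epsilon(\epsilon+\gamma).$$
Hence $d>\epsilon$. The other nonzero singular values of the instance equal $1$, so $\tau=\rho^2-d$. If the hidden column is not selected, the squared selection error is at least
$$\rho^2(1-\varphi)=(1+d)(\rho^2-d)>(1+\epsilon)\tau.$$
The equality holds because both sides are the determinant of the Gram matrix. Thus the hidden column must be selected.

It remains to bound the coherence. The leading left singular vector is proportional to $a_l+(d/\sqrt\varphi)y$. This vector has norm at least one. Since $d/\varphi\le\rho^2/\gamma$, its largest entry is
$$\frac{1+d/\varphi}{\sqrt b}\le\frac1{\gamma\sqrt b}.$$
The other $k-1$ leading left singular vectors are the remaining $a_i$, and all $k$ supports are disjoint. Therefore
$$\mu(U)\le\frac{n_1}{k\gamma^2b}. \tag{19}$$

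*Part 1.* Choose $b=\lfloor n_1/k\rfloor\ge8n_1/(9k)$ and $\gamma=\sqrt{9/(8\mu_0)}\le3/4$. If $\epsilon>\gamma$, then $\sqrt{\mu_0}/\epsilon\le\mu_0$, and the bound $\Omega(nk\mu_0)$ already suffices.

Otherwise, the nearly tied construction applies when $C_2$ is large enough. By (19) it satisfies (2). Inequality (18) gives $m=\Omega(nk\sqrt{\mu_0}/\epsilon)$, which together with the first bound proves part 1.

*Part 2.* For $\mu_0<16$, the claim follows from part 1. Otherwise take $\gamma=1/2$ and
$$b=\lceil4n_1/(k\mu_0)\rceil\le5n_1/(k\mu_0).$$
By (19), the nearly tied instances satisfy (2). The construction now occupies only $kb$ rows, so it can be placed in any of at least $\mu_0/10$ disjoint positions. Choose the position uniformly at random as well.

Once its random choices are fixed, a passive algorithm observes the same entries for every position. These entries meet at most $m$ of the hidden supports over all positions together. For each position, the output on instances whose hidden support is missed equals the output on that position's $M_0$. The counting argument therefore applies with $q\ge k\mu_0/(100\epsilon)$, and gives $m=\Omega(nk\mu_0/\epsilon)$. ∎
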